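# Moment-Dependent Data Rate Limits of Secure State Estimation for Linear Systems with Non-derogatory Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many bits per sample each of $m$ sensors must send to keep the $\eta$-th moment of the estimation error of an unstable linear Gaussian system bounded when a fixed, unknown set of $p$ sensors is compromised. The links are one-way, noiseless and of equal rate, and each sensor may share a private random key with the estimator. We assume non-derogatory dynamics, nonsingular process noise, $2p$-sparse detectability, and that every sensor observes the strictly unstable modes. For every $\eta>0$, we determine the threshold rate exactly when $m\le 3p$, and for all $m$ when the strictly unstable eigenvalues have a common modulus. In the remaining cases we determine, within a factor of two, its excess over the classical bound for $m-p$ working sensors. Although the links are noiseless and the noise is Gaussian, the threshold depends on $\eta$.

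## I. Introduction

Cyber-physical systems collect measurements over links of limited capacity, from sensors that an adversary may control. Tolerating false measurements requires redundancy, and redundancy consumes capacity. An operator therefore needs to know how much capacity security requires.

Without a rate constraint, the limits are well understood. Exact reconstruction under $p$ compromised sensors requires $2p$-sparse observability [2], [3], and bounded error requires $2p$-sparse detectability [4]. Mishra et al. [5] treat Gaussian noise by searching over sensor subsets. Mao et al. [6] show that noiseless reconstruction is tractable for non-derogatory dynamics. For such dynamics, Li and Mo [1] build on [7] to obtain a secure estimator that fuses one local estimate per sensor. Their local estimates reach the fusion center with infinite precision.

A second line of work treats rate-limited honest sensors. Let $h$ be the sum of $\log_2|\lambda|$ over the unstable eigenvalues. The data rate theorem identifies $h$ as the critical rate [8], [9]. For Gaussian noise and a noiseless link, this rate does not depend on the moment to be bounded [10]. Multi-sensor versions appear in [11], [12]. Sahai and Mitter [13] showed that the moment does matter over noisy channels.

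The closest result with lying sensors that we know is by Kosut and Tong [14]. They study block coding of memoryless sources and show that randomized codes can use lower rates than deterministic ones. They require only a vanishing error probability. For an unstable plant this is insufficient, because a lie that goes undetected produces an exponentially growing error.

We consider the architecture of [1] with finite-rate links. Under the assumptions stated in the abstract, the results are as follows.

- If all strictly unstable eigenvalues have modulus $2^{l}$, the threshold rate per sensor is
$$\min\left\{\frac{h}{m-2p},\ \max\left\{\frac{h+\eta l}{m-p},\ \frac{\eta l}{m-2p}\right\}\right\}.$$
- For an arbitrary spectrum we obtain the exact threshold when $m\le 3p$, which includes the minimal configuration $m=2p+1$. The code protects fast modes with certainty and slow modes with high probability.
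- For $m>3p$ and several moduli, we determine the excess over $h/(m-p)$ within a factor of two.
- The lower bound uses only additive biases fixed in advance. The code withstands an adversary who knows all past and future noise, reads every packet, and holds the keys of the compromised sensors.

The proofs borrow ideas from tree codes [15], streaming random binning [16], multilevel diversity coding [17] and information spectrum methods [18].

*Organization:* Section II formulates the problem. Section III contains the main results, Section IV evaluates them on two systems, and Section V concludes.

*Notations:* Logarithms are in base 2. The transpose of $\alpha$ is $\alpha'$, and $\{y\}$ is the fractional part of $y$. Entropy and mutual information are $H(\cdot)$ and $I(\cdot\,;\cdot)$.

## II. Problem Formulation and Preliminary Results

### A. Secure estimation at finite rate

Consider
$$x(k+1)=Ax(k)+w(k),\qquad y_i(k)=C_ix(k)+v_i(k)+a_i(k),\quad i=1,\dots,m,$$
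where $x(k)\in\mathbb R^n$. The variables $x(0)\sim N(0,\Sigma)$, $w(k)\sim N(0,Q)$ and $v(k)\sim N(0,R)$ are independent, and $a_i(k)$ is the attack. For non-derogatory $A$, sensor $i$ *observes* an eigenvalue if $C_i$ does not annihilate its eigenvector.

**Assumption 1.** We have $Q\succ0$ and $p\ge1$. The matrix $A$ is non-derogatory and has spectral radius greater than 1. Every sensor observes every eigenvalue with $|\lambda|>1$, and at least $2p+1$ sensors observe each eigenvalue with $|\lambda|\ge1$.

The last requirement is $2p$-sparse detectability. When $m\ge2p+1$, the conditions on $C$ hold for almost every $C$. Assumption 1 is in force throughout.

**Definition 1 (Code).** In a code of rate $r$, sensor $i$ holds a random key $K_i$, and the keys are independent of $(x(0),w,v)$. By time $k$ the sensor has sent $\lfloor rk\rfloor$ bits, which are a function of $K_i$ and $y_i(0),\dots,y_i(k)$. The estimate $\hat x(k)$ is a function of all keys and all bits received by time $k$. There is no feedback to the sensors.

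**Definition 2 (Sparse attacks).** Fix a set $\mathcal I$ of at most $p$ sensors.

- A *bias attack* is a deterministic sequence $a(k)$ supported on $\mathcal I$.
- A *Byzantine attack* replaces the bits of the sensors in $\mathcal I$. The replacement may depend on the entire record $(x(0),w,v)$, the keys of $\mathcal I$, all bits of the other sensors, and independent randomness.

Every bias attack is also a Byzantine attack. Keys cannot identify a lying sensor by authentication, since that sensor uses its valid key.

**Definition 3 (Secure code).** For $\eta>0$, a code is *$\eta$-secure* against a class of attacks if $\mathbb E\|x(k)-\hat x(k)\|^\eta$ is bounded uniformly over $k$ and over that class. The infimum of the rates of such codes is $r^*(\eta)$.

All our statements about $r^*(\eta)$ hold for both classes.

Let $2^{l_1}>\dots>2^{l_d}>1$ be the distinct moduli of the strictly unstable eigenvalues. Let $V_j$ be the real spectral subspace for modulus $2^{l_j}$, and let $n_j=\dim V_j$. Put
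$$h_j=\sum_{i\le j}n_il_i,\qquad h_0=0,\qquad h=h_d,\qquad l_{d+1}=0,$$
$$g=m-p,\qquad s=m-2p.$$

### B. Preliminary results

The first lemma is a finite-window version of the local estimates in [1], [7].

**Lemma 1.** Let $\Pi$ be a real spectral projection of $A$ whose eigenvalues are all observed by sensor $i$. For $k\ge n-1$, some fixed linear function of the last $n$ unattacked measurements of sensor $i$ equals $\Pi x(k)$ plus a fixed linear function of the noises in that window.

*Proof.* Let $O_i$ be the observability matrix of $(A,C_i)$. Its kernel is $A$-invariant and contains no eigenvector for an eigenvalue selected by $\Pi$. Hence $\ker O_i\subseteq\ker\Pi$, so $\Pi=L_iO_i$ for some $L_i$. Apply $A^{n-1}L_i$ to the window of measurements. ∎

For a discrete variable $U$ and a $\sigma$-field $\mathcal A$, let $\iota(U|\mathcal A)=-\log\Pr(U|\mathcal A)$, evaluated at the realized value of $U$. This quantity is nonnegative and obeys the chain rule. For sequences of random variables indexed by $t$, write $X\lesssim Y$ if $\Pr(X>Y+\varepsilon t)\to0$ for every $\varepsilon>0$. The following facts are standard, and (c) is a form of Han's inequality.

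**Lemma 2.**

(a) If $U$ has at most $2^e$ possible values given $\mathcal A$, then $\iota(U|\mathcal A)\lesssim e$.

(b) If $\mathcal A\subseteq\mathcal B$, then $\iota(U|\mathcal B)\lesssim\iota(U|\mathcal A)$.

(c) For a fixed finite set $\mathcal T$ and $1\le k\le|\mathcal T|$,
$$\iota(U_{\mathcal T}|\mathcal A)\lesssim\frac{|\mathcal T|}{k}\max_{\mathcal G\subseteq\mathcal T,\ |\mathcal G|=k}\iota(U_{\mathcal G}|\mathcal A).$$

*Proof.* Both $2^{\iota(U|\mathcal A)-e}$ and $2^{\iota(U|\mathcal B)-\iota(U|\mathcal A)}$ have mean at most 1, so Markov's inequality gives (a) and (b). For (c), order $\mathcal T$. The chain rule and (b) give $\sum_{i\in\mathcal G}\iota(U_i|U_{<i},\mathcal A)\lesssim\iota(U_{\mathcal G}|\mathcal A)$. Average over $\mathcal G$. ∎

## III. Main Results

### A. Two-layer coding

We first give two ways to protect one component of the state. Consider a real spectral subspace whose eigenvalues have modulus at least 1 and are observed by all sensors. Identify it with $\mathbb R^\nu$, and let $D$ be the restriction of $A$. Let $h_D=\log|\det D|$, and let $l_D$ be the logarithm of the spectral radius of $D$.

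**Lemma 3.** This component can be estimated at rate $\rho$, with $\eta$-th error moment bounded uniformly over time and Byzantine attacks, in either of the following cases:

1. $s\rho>h_D$, using no keys;
2. $s\rho>\eta l_D$ and $g\rho>h_D+\eta l_D$, using independent keys.

Each sensor sends $\lfloor\rho N\rfloor$ bits per block of $N$ steps, and every sufficiently large $N$ works.

*Proof.* Take $N\ge n$, and put $F=D^N$ and $L=2^{\lfloor\rho N\rfloor}$. All $o(\cdot)$ terms in this proof refer to $N\to\infty$. Note that $1\le\|F\|=2^{N(l_D+o(1))}$, and that $\|D^{-k}\|$ grows at most polynomially in $k$.

*Encoder.* For $b\ge1$, let $q_{i,b}\in\mathbb Z^\nu$ be the rounded estimate of Lemma 1 at time $bN$, computed from unattacked measurements. Set $q_{i,0}=0$ and $q_b=(q_{i,b})_{i=1}^m$. During $(bN,(b+1)N]$, an honest sensor sends the packet $f_{i,b}(q_{i,b})$, where
$$f_{i,b}(z)=\big\lfloor L\{\alpha_{i,b}'z+\beta_{i,b}\}\big\rfloor,\qquad \alpha_{i,b}\in[0,1)^\nu,\quad\beta_{i,b}\in[0,1).$$

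Say that a tuple $\Delta\in(\mathbb Z^\nu)^m$ *collides* at sensor $i$ in block $b$ if $\alpha_{i,b}'\Delta_i$ is within $1/L$ of an integer. Equality $f_{i,b}(z)=f_{i,b}(z+\Delta_i)$ implies a collision. If $\Delta_i\ne0$ and $\alpha_{i,b}$ is uniform, a collision has probability at most $2/L$.

*Decoder.* For tuples $u,\tilde u$, define
$$\tau(u,\tilde u)=1+\max_i\|F^{-1}\tilde u_i-u_i\|,\qquad\delta(\tilde u)=1+\max_{i,j}\|\tilde u_i-\tilde u_j\|,$$
and $c(u,\tilde u)=\tau(u,\tilde u)\delta(\tilde u)^2$. Each of these functions is submultiplicative under subtraction. For example,
$$c(u-z,\tilde u-\tilde z)\le c(u,\tilde u)\,c(z,\tilde z).$$

A tuple is *admissible* in block $t$ if it reproduces at least $g$ of that block's received packets. The true tuple $q_t$ is always admissible.

After receiving block $b$, the decoder chooses admissible tuples $\hat u_1,\dots,\hat u_b$ that minimize $\prod_{t\le b}c(\hat u_{t-1},\hat u_t)$, where $\hat u_0=0$. A minimizer exists because only finitely many paths have cost below any bound. Until the next block arrives, the decoder outputs $D^{k-bN}\hat u_{1,b}$. It therefore suffices to bound the $\eta$-th moment of $\hat u_b-q_b$.

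*Step 1: counting and noise bounds.* Call a tuple *near* if one of its $m$ entries is zero, and *far* otherwise. With $\kappa=m\nu+1$,
$$\sup_u\sum_{\tilde u}c(u,\tilde u)^{-\kappa}\le2^{N(h_D+o(1))},\qquad\sum_{\Delta\text{ near}}\delta(\Delta)^{-\kappa}\le c_0,\tag{1}$$
where $c_0$ does not depend on $N$.

To see this, suppose $c(u,\tilde u)\le z$. The unit cube centered at $\tilde u_1$ lies in the image under $F$ of the ball with center $u_1$ and radius $z+\sqrt\nu\|F^{-1}\|$. Comparing volumes leaves at most $2^{N(h_D+o(1))}z^\nu$ choices for $\tilde u_1$. Each other entry then has at most $(3z)^\nu$ choices. Similarly, at most $(3z)^{m\nu}$ near tuples have $\delta\le z$. Summing over dyadic $z$ proves (1).

By Lemma 1 and the boundedness of rounding errors, $c(q_{b-1},q_b)\le\sigma_b$ for a variable $\sigma_b$ that depends only on the noises at times in $((b-1)N-n,bN]$, and on $x(0)$ if $b=1$. Each fixed moment of $\sigma_b$ is at most polynomial in $N$, uniformly in $b$. Put $\sigma_0=1$ and
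$$\Gamma_{a,b}=(1+\|F^{-1}\|)\prod_{t=a}^b\sigma_t^2.$$
The $\sigma_t$ with indices of equal parity are independent. Cauchy–Schwarz therefore gives, for each fixed $z>0$,
$$\mathbb E\,\Gamma_{a,b}^z\le2^{o(N)(b-a+1)}.\tag{2}$$

*Step 2: the decoding error.* An *excursion* on $[a,b]$ is a sequence $\Delta_a,\dots,\Delta_b$ whose first tuple is near and whose other tuples are far. Its weight is
$$W=\delta(\Delta_a)\prod_{t=a+1}^bc(\Delta_{t-1},\Delta_t).$$
Let $Y_{a,b}$ be the sum of $W^{-2\kappa}$ over excursions for which $q_t+\Delta_t$ is admissible for all $a<t\le b$.

Now take $\Delta_t=\hat u_t-q_t$, and let $a\le b$ be the last index at which it is near. Write $\|\Delta_t\|$ for the largest norm of an entry, so that $1+\|\Delta_a\|\le\delta(\Delta_a)$. If $a\ge1$, then
$$\tau(\hat u_{a-1},q_a)\le(1+\|F^{-1}\|)\,\tau(\hat u_{a-1},\hat u_a)\,\delta(\hat u_a)\,\delta(q_a).$$
Comparing the decoded path with $\hat u_0,\dots,\hat u_{a-1},q_a,\dots,q_b$ gives
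$$\delta(\hat u_a)\prod_{t=a+1}^bc(\hat u_{t-1},\hat u_t)\le(1+\|F^{-1}\|)\,\delta(q_a)^3\prod_{t=a+1}^b\sigma_t.$$
Submultiplicativity and $\delta(q_a)^2\le\sigma_a$ now yield $W\le\Gamma_{a,b}$. For $a=0$, the same bound follows by comparison with the true path. In particular, $\Gamma_{a,b}^{2\kappa}Y_{a,b}\ge1$.

Furthermore,
$$1+\|\Delta_t\|\le\|F\|\,\tau(\Delta_{t-1},\Delta_t)\,(1+\|\Delta_{t-1}\|),$$
so $\|\Delta_b\|\le\|F\|^{b-a}\Gamma_{a,b}$. Hence, for every $\omega>0$,
$$\|\Delta_b\|^\eta\le\sum_{a=0}^b\|F\|^{\eta(b-a)}\,\Gamma_{a,b}^{\eta+2\kappa\omega}\,Y_{a,b}^{\omega}.\tag{3}$$

*Step 3: case 1.* Set all $\beta_{i,b}=0$ and fix $0<\varepsilon<s\rho-h_D$. Let $Z_b$ be the sum of $2^{\varepsilon N(b-a)}W^{-2\kappa}$ over all $a\le b$ and all excursions on $[a,b]$ whose far tuples each collide at $s$ or more sensors in their block. Then $Z_0\le c_0$.

Fix the parameters of earlier blocks and draw the $\alpha_{i,b}$ independently and uniformly. For large $N$, (1) gives
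$$\mathbb EZ_b\le c_0+2^{N(\varepsilon+h_D+o(1))}\,2^m(2/L)^sZ_{b-1}\le c_0+\tfrac12Z_{b-1}.$$
We can thus fix deterministic parameters, block by block, so that $Z_b\le2c_0$ for all $b$.

An admissible tuple reproduces at least $s$ honest packets. Hence $Y_{a,b}\le2c_02^{-\varepsilon N(b-a)}$ under every attack. Choose $\omega>\eta l_D/\varepsilon$. By (2), the expectation of (3) is bounded by a convergent geometric series once $N$ is large.

*Step 4: case 2.* Let all $\alpha_{i,b}$ and $\beta_{i,b}$ be independent and uniform. Those with index $i$ form the key $K_i$.

Condition on $(x(0),w,v)$, the keys of $\mathcal I$, the adversary's randomness, and the numbers $\{\alpha_{i,t}'q_{i,t}+\beta_{i,t}\}$ for $i\notin\mathcal I$. All received packets are then fixed, while the honest $\alpha_{i,t}$ remain independent and uniform. For a far $\Delta_t$, the tuple $q_t+\Delta_t$ reproduces each honest packet with probability $1/L$, independently across sensors and blocks.

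It remains to count the tuples that reproduce forged packets. For $\mathcal J\subseteq\mathcal I$, let $\Lambda_{\mathcal J,t}$ be the sum of $c(0,\Delta)^{-\kappa}$ over tuples that collide at all sensors of $\mathcal J$ in block $t$. Separating near from far tuples in (1),
$$\mathbb E\Lambda_{\mathcal J,t}\le c_0+2^{N(h_D+o(1))}(2/L)^{|\mathcal J|}.$$

Fix $\Delta_{t-1}$, and let $\mathcal U$ be the set of $\Delta$ such that $q_t+\Delta$ reproduces the packets of $\mathcal J$. If $\mathcal U$ is nonempty, let $\Delta^*$ minimize $c(\Delta_{t-1},\cdot)$ on it. For $\Delta\in\mathcal U$, the difference $\Delta-\Delta^*$ collides on $\mathcal J$, and $c(0,\Delta-\Delta^*)\le c(\Delta_{t-1},\Delta)^2$. Thus, whatever packets were forged,
$$\sum_{\Delta\in\mathcal U}c(\Delta_{t-1},\Delta)^{-2\kappa}\le\Lambda_{\mathcal J,t}.$$

An admissible tuple reproduces the packets of some $\mathcal J\subseteq\mathcal I$ and $g-|\mathcal J|$ honest packets. Summing successively over $\Delta_b,\dots,\Delta_a$ bounds the conditional mean of $Y_{a,b}$ by
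$$c_0\prod_{t=a+1}^b\ \sum_{\mathcal J\subseteq\mathcal I}2^mL^{|\mathcal J|-g}\Lambda_{\mathcal J,t}.$$
The factors are independent of each other and of $\Gamma_{a,b}$. Each has mean at most $2^{o(N)}(L^{-s}+2^{Nh_D}L^{-g})$.

Take $\omega=1$ in (3). Since $\min\{s\rho,\,g\rho-h_D\}>\eta l_D$, its expectation is again bounded by a convergent geometric series for large $N$. ∎

Applying case 1 to the fast modes and case 2 to the slow ones gives the following rate.

**Theorem 1.** A code that is $\eta$-secure against Byzantine attacks exists at every rate greater than
$$\overline r(\eta)=\min_{0\le j\le d}\left[\frac{h_j}{s}+\max\left\{\frac{h-h_j+\eta l_{j+1}}{g},\ \frac{\eta l_{j+1}}{s}\right\}\right].\tag{4}$$

*Proof.* Take a minimizing $j$. Use case 1 of Lemma 3 on $V_1\oplus\dots\oplus V_j$ and case 2 on $V_{j+1}\oplus\dots\oplus V_d$, omitting an empty component. For each real eigenvalue or conjugate pair on the unit circle, apply case 1 to the sensors that observe it. There are at least $2p+1$ of them and $h_D=0$, so any positive rate suffices. Estimate the stable component by zero. Finally, concatenate the packets using a common large $N$. ∎

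### B. Fundamental limit

Let $\theta=\min\{1,p/s\}$. The next theorem applies to all codes, including those with correlated keys.

**Theorem 2.** Every code that is $\eta$-secure against bias attacks has rate at least
$$\underline r(\eta)=\min_{0\le j\le d}\max\left\{\frac{h_j+\eta l_{j+1}}{s},\ \ \frac{h_j}{s}+\frac{h-h_j+\theta\eta l_{j+1}}{g},\ \ \frac{h+\eta l_{j+1}}{g}\right\}.\tag{5}$$

The proof is in the Appendix. Combining the two bounds gives the main result.

**Theorem 3.** Let Assumption 1 hold and let $\eta>0$. If $m\le3p$ or $d=1$, then
$$r^*(\eta)=\overline r(\eta).$$
In all cases,
$$0<\frac{\overline r(\eta)-h/g}{2-\theta}\le r^*(\eta)-\frac hg\le\overline r(\eta)-\frac hg.$$

*Proof.* If $m\le3p$, then $\theta=1$. The second entry of the maximum in (5) then dominates the third, so (4) and (5) agree term by term. Their terms for $j=0$ and $j=d$ always agree, which settles $d=1$.

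In general, fix $j$ and set $X=h_j(1/s-1/g)$ and $Y=\eta l_{j+1}/g$. After subtracting $h/g$, the $j$-th terms of (4) and (5) are $\max\{X+Y,Z\}$ and $\max\{X+\theta Y,Y,Z\}$ for the same $Z$. The claim follows from
$$0<X+Y\le(2-\theta)\max\{X+\theta Y,Y\}.\qquad∎$$

Solving (4) for $\eta$ gives the critical moment at a given rate.

**Corollary 1.** Suppose $m\le3p$ or $d=1$, and $h/g<r<h/s$. With $r_j=r-h_j/s$, let
$$\eta^*(r)=\max_{0\le j<d}\frac{\min\{sr_j,\ gr_j-h+h_j\}}{l_{j+1}}\in(0,\infty).$$
An $\eta$-secure code of rate $r$ exists if $\eta<\eta^*(r)$, and none exists if $\eta>\eta^*(r)$.

**Remark 1.** For every $m$, the bounds show that $r^*(\eta)\to h/(m-p)$ as $\eta\to0$, and that $r^*(\eta)=h/(m-2p)$ for $\eta\ge h/l_d$. The required moment thus determines whether a compromised sensor costs one link, two links, or an amount in between.

## IV. Numerical Examples

First take $m=3$ and $p=1$. Let $A$ have the eigenvalue 2 and eight distinct eigenvalues of modulus $2^{1/8}$, so that $h=2$. Under Assumption 1, Theorem 3 gives:

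| Moment | $r^*(\eta)$ | Modes protected without keys |
|---|---|---|
| $0<\eta\le8/7$ | $1+\eta/2$ | none |
| $8/7\le\eta\le8$ | $3/2+\eta/16$ | the fast mode |
| $\eta\ge8$ | $2$ | all |

The mean-square threshold is $1.625$ bits per sample. Either case of Lemma 3 used alone would require a rate above 2.

Next take the inverted pendulum of [1] with zero input, where $m=4$ and $p=1$. All sensors observe its only strictly unstable eigenvalue $1.557$, so $d=1$ and $h\approx0.639$. The threshold is $(1+\eta)h/3$ for $\eta\le1/2$, and $h/2\approx0.319$ for $\eta\ge1/2$.

## V. Conclusion

Under Assumption 1, we determined the threshold rate for secure estimation in every moment, provided that $m\le3p$ or that the strictly unstable eigenvalues share one modulus. The threshold balances the decay of the probability that a lie survives against the growth of the error it causes.

We have not determined the exact value in general for $m>3p$ with several moduli. Unequal rates and sensors that miss some strictly unstable modes are also not covered. The codes use unlimited key material and exhaustive decoding, so efficient implementation remains a separate problem.

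## Appendix

### A. Proof of Theorem 2

Fix an $\eta$-secure code of rate $r$. Put $r_j=r-h_j/s$ and
$$E_j=\min\{sr_j,\ \theta^{-1}(gr_j-h+h_j),\ gr-h\}.$$
The theorem says that $E_j\ge\eta l_{j+1}$ for some $j$. Fix an integer $N\ge1$. We will find $j$ such that
$$\eta Nl_{j+1}\le NE_j+6n+1.\tag{6}$$
Some $j$ occurs for infinitely many $N$, which then proves the theorem.

The security bound is uniform over deterministic biases. It therefore also holds for random biases that are independent of the initial state, noises and keys.

*Step 1: notation.* Since $Q\succ0$, on an enlarged probability space we may write
$$w(bN)=w^\circ(bN)+A\xi_b,\qquad\xi_b=\xi_b^1+\dots+\xi_b^d,\qquad b\ge0.$$
Here $\xi_b^i\in V_i$ is standard Gaussian in suitably scaled coordinates, and all these variables are independent. Let $\mathcal E$ collect the keys, $x(0)$, $v$, $w^\circ$ and the remaining process noises. Put $F=A^N$ and define
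$$\mathcal C_a^i=\sigma\big(\mathcal E,\ (\xi_b)_{b<a},\ (\xi_b^1,\dots,\xi_b^i)_{b\ge0}\big),\qquad 0\le i\le d.$$

Let $M_{\mathcal G}^b$ be the bits sent by the sensors in $\mathcal G$ up to time $bN$ without attack. Given $\mathcal C_a^i$, each sensor's string $M^{a+t}$ has at most $2^{rNt+1}$ possible values.

Let $U^i_{a,u}$ be the coordinatewise integer rounding of $\sum_{b=a}^{a+u-1}F^{a+u-b}\xi_b^i$. It is independent of $\mathcal C_a^{i-1}$, and its entropy is finite and does not depend on $a$. The density of the term $F^u\xi_a^i$ shows that each of its values has probability at most $2^{-uNn_il_i}$.

For $|\mathcal G|=s$ and $t\ge u$, define
$$\Phi_i^{\mathcal G}(a,u,t)=H\big(U^i_{a,u}\mid M_{\mathcal G}^{a+t},\mathcal C_a^{i-1}\big).$$
Finally, let $\langle\cdot\rangle$ be a Banach limit in $a$. This is a positive, normalized, shift-invariant linear functional on bounded sequences.

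**Lemma 4.** As $u\to\infty$, uniformly in $t\ge u$,
$$\langle\Phi_i^{\mathcal G}(a,u,u)-\Phi_i^{\mathcal G}(a,u,t)\rangle=o(u).$$

*Proof.* The function $\mu(y)=\langle I(\xi_a;M_{\mathcal G}^{a+y}|\mathcal C_a^{i-1})\rangle$ is nondecreasing. The chain rule and shift invariance give
$$\big\langle I(\xi_a,\dots,\xi_{a+u-1};M_{\mathcal G}^{a+t}\mid\mathcal C_a^{i-1})\big\rangle=\sum_{y=1}^u\mu(y+t-u).$$
For $t=u$ this is at most $s(rNu+1)$, so $\mu$ has a finite limit $\mu(\infty)$.

Since $U^i_{a,u}$ is a function of $\xi_a,\dots,\xi_{a+u-1}$, the difference in the lemma is nonnegative and at most
$$I(\xi_a,\dots,\xi_{a+u-1};M_{\mathcal G}^{a+t}\mid M_{\mathcal G}^{a+u},\mathcal C_a^{i-1}).$$
Its average is therefore at most $\sum_{y=1}^u(\mu(\infty)-\mu(y))=o(u)$. ∎

*Step 2: choosing the time window.* Call level $i$ *protected* if $\langle\Phi_i^{\mathcal G}(a,t,t)\rangle=o(t)$ for every $\mathcal G$ of size $s$. Let $j\in\{0,\dots,d\}$ be maximal such that levels $1,\dots,j$ are protected. We choose starting blocks $a=a(t)$ such that
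$$\sum_{i\le j}\ \sum_{|\mathcal G|=s}\Phi_i^{\mathcal G}(a,t,t)=o(t).\tag{7}$$
This is possible because the average of the left side is $o(t)$.

If $j<d$, we require a second property. By Lemma 4, there are a set $\mathcal S$ of size $s$, a number $\varepsilon_0>0$, and arbitrarily large $u$ such that $\langle\Phi_{j+1}^{\mathcal S}(a,u,t)\rangle\ge2\varepsilon_0u$ for all $t\ge u$. Fix such a $u$, large enough for Step 4. Consider the $a$ that satisfy
$$\Phi_{j+1}^{\mathcal S}(a,u,t)\ge\varepsilon_0u.\tag{8}$$
The indicator of this set has average at least $\varepsilon_0u/H(U^{j+1}_{a,u})$, a positive number independent of $t$. The left side of (7) is nonnegative, so its infimum over this set is still $o(t)$. We may therefore require both (7) and (8).

From now on $t\to\infty$. Abbreviate $\mathcal C=\mathcal C_a^j$, $M_{\mathcal G}=M_{\mathcal G}^{a+t}$, $\iota_{\mathcal G}=\iota(M_{\mathcal G}|\mathcal C)$ and $T=Nt$.

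*Step 3: information bounds.* Let $|\mathcal G|=s$, $i\le j$ and $U=U^i_{a,t}$. Lemma 2(b) and the chain rule give
$$\iota(M_{\mathcal G}|\mathcal C_a^i)\lesssim\iota(M_{\mathcal G}|\mathcal C_a^{i-1})+\iota(U|M_{\mathcal G},\mathcal C_a^{i-1})-\iota(U|\mathcal C_a^{i-1}).$$
The middle term on the right is nonnegative and has mean $o(t)$ by (7). The subtracted term is at least $Tn_il_i$. Starting from Lemma 2(a) and iterating, we obtain
$$\iota_{\mathcal G}\lesssim sr_jT\qquad(|\mathcal G|=s).\tag{9}$$
If $j=d$, this forces $r\ge h/s$, so $E_d\ge0$ and (6) holds. Assume henceforth that $j<d$.

We next show that
$$(h-h_j)T\lesssim\iota_{\mathcal B}\qquad(|\mathcal B|=g).\tag{10}$$
Add independent Gaussian biases to the $p$ sensors outside $\mathcal B$, up to time $(a+t)N$. As their variance grows, replacing these sensors' measurements by the biases alone changes the joint law of the noises, keys and measurements arbitrarily little in total variation. By security and Markov's inequality, there is thus an estimate of $x((a+t)N)$ that uses only $M_{\mathcal B}$, the keys and independent randomness, and whose error exceeds $t$ with probability $o(1)$.

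Given $\mathcal C$, at most $2^\gamma$ values of $M_{\mathcal B}$ have $\iota_{\mathcal B}\le\gamma$. The component of the state in $V_{j+1}\oplus\dots\oplus V_d$ has conditional density at most $2^{-(h-h_j)T}$. Hence
$$\Pr(\iota_{\mathcal B}\le\gamma)\le o(1)+O(t^n)\,2^{\gamma-(h-h_j)T},$$
which proves (10).

Split the complement of $\mathcal S$ into sets $\mathcal I$ and $\mathcal J$ of size $p$, and let $\mathcal B=\mathcal S\cup\mathcal I$. We claim that
$$\iota_{\mathcal I}+\iota_{\mathcal S}-\iota_{\mathcal B}\lesssim E_jT.\tag{11}$$
We check each term in the definition of $E_j$.

- The bound $sr_jT$ follows from $\iota_{\mathcal I}\le\iota_{\mathcal B}$ and (9).
- The bound $(gr-h)T$ follows from $\iota_{\mathcal I}\lesssim prT$, (9) and (10).
- If $p\ge s$, Lemma 2(c) and (9) give $\iota_{\mathcal I}\lesssim pr_jT$. With (9) and (10), this gives the bound $(gr_j-h+h_j)T$.
- If $p<s$, apply Lemma 2(c) to $\mathcal S$ with $k=s-p$, conditioning also on $M_{\mathcal I}$. By (9),
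$$\iota_{\mathcal B}-\iota_{\mathcal I}\lesssim\frac{s}{s-p}\,(sr_jT-\iota_{\mathcal I}).$$
Thus $p\,\iota_{\mathcal I}\lesssim s^2r_jT-(s-p)\iota_{\mathcal B}$. The left side of (11) is then $\lesssim(s/p)(gr_jT-\iota_{\mathcal B})$, and (10) applies.

This proves (11). It also holds with $\mathcal J$ in place of $\mathcal I$.

*Step 4: two trajectories with the same bits on $\mathcal S$.* Let $\Xi$ collect the $\xi_b^i$ with $i>j$ and $a\le b<a+t$. Given $\mathcal C$, it determines the state and all bits up to time $(a+t)N$.

Draw $\Xi$ and $\tilde\Xi$ independently from the conditional law of $\Xi$ given $(\mathcal C,M_{\mathcal S})$. We call this joint law the *coupling*. Each copy is standard Gaussian and independent of $\mathcal C$, and both produce the same $M_{\mathcal S}$. Let $x$ and $\tilde x$ be the corresponding states at time $(a+t)N$.

The $V_{j+1}$ component of $x-\tilde x$ is $F^{t-u}Z$, where
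$$Z=\sum_{b=a}^{a+t-1}F^{a+u-b}\big(\xi_b^{j+1}-\tilde\xi_b^{j+1}\big).$$
Let $U$ and $\tilde U$ be the two versions of $U^{j+1}_{a,u}$. Negative powers of $F$ are summable on $V_{j+1}$. Hence $Z-(U-\tilde U)$ has second moment bounded independently of $a$, $u$ and $t$.

Conditional independence and (8) give $H(U-\tilde U)\ge H(U|\tilde U)\ge\varepsilon_0u$. Comparing with the distribution on integer vectors proportional to $(1+\|z\|)^{-n-1}$ gives
$$H(U-\tilde U)\le O(1)+(n+1)\,\mathbb E\log(1+\|U-\tilde U\|).$$
So, if $u$ was fixed large enough, $\mathbb E\log(1+\|Z\|)\ge2$ for all $t\ge u$.

For this fixed $u$, $\mathbb E\|Z\|^2$ is bounded in $t$. Cauchy–Schwarz then gives $\Pr(\|Z\|\ge1)\ge c_1$ for some $c_1>0$ independent of $t$. Consequently, under the coupling,
$$\Pr\big(\|x-\tilde x\|\ge2^{l_{j+1}T-o(t)}\big)\ge c_1.\tag{12}$$

Give the estimator the bits $M_{\mathcal S}$, $M_{\mathcal J}(\Xi)$ and $M_{\mathcal I}(\tilde\Xi)$. By (12), for one of the two states, the estimate misses that state by at least $2^{l_{j+1}T-o(t)}$ with probability at least $c_1/2$. Exchanging $(\mathcal I,\Xi)$ with $(\mathcal J,\tilde\Xi)$ if necessary, assume that this state is $x$.

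*Step 5: the attack.* Draw a standard Gaussian vector $\zeta=(\zeta_b)$ of the same dimension as $\Xi$, independently of everything else. Inject
$$a_i(k)=C_i\sum_{a\le b<a+t,\ bN<k}A^{k-bN}\zeta_b,\qquad i\in\mathcal I.$$
The sensors in $\mathcal I$ then send $M_{\mathcal I}(\Xi+\zeta)$.

The pair $(\mathcal C,\Xi)$ has the same law under this attack and under the coupling. Let $\pi(\cdot|\mathcal C,\Xi)$ be the conditional law of the bits from $\mathcal I$ under the attack. Under the coupling, their conditional law is $\Pr(M_{\mathcal I}=\cdot\mid\mathcal C,M_{\mathcal S})$. We compare the two at $\tilde M=M_{\mathcal I}(\tilde\Xi)$.

Let $\mathbb B$ be the ball of radius $\sqrt{2nt}$ about the origin, and let $\varphi$ be the standard Gaussian density. Under the coupling, with probability tending to 1, we have both $\Xi\in\mathbb B$ and $\Pr(\tilde\Xi\in\mathbb B\mid\mathcal C,\tilde M)\ge1/2$. For $z,\Xi\in\mathbb B$,
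$$\varphi(z-\Xi)\ge e^{-4nt}\varphi(z)\ge2^{-6nt}\varphi(z).$$
Integrating over the $z\in\mathbb B$ that produce $\tilde M$ gives
$$\pi(\tilde M|\mathcal C,\Xi)\ge2^{-6nt-1}\Pr(\tilde M|\mathcal C).$$

Under the coupling, $(\mathcal C,M_{\mathcal S},\tilde M)$ has the law of the unattacked system, so (11) applies to it. Hence, with probability tending to 1,
$$\frac{\Pr(\tilde M|\mathcal C,M_{\mathcal S})}{\pi(\tilde M|\mathcal C,\Xi)}\le2^{\iota_{\mathcal I}+\iota_{\mathcal S}-\iota_{\mathcal B}+6nt+1}\le2^{t(NE_j+6n+1)}.$$

The error event of Step 4 is determined by $(\mathcal C,\Xi,\tilde M)$. Under the attack it therefore has probability at least $(c_1/2-o(1))\,2^{-t(NE_j+6n+1)}$. It follows that
$$\mathbb E\|x-\hat x\|^\eta\ge2^{t(\eta Nl_{j+1}-NE_j-6n-1)-o(t)}.$$
Security bounds the left side uniformly in $t$, which forces (6). ∎

## References

[1] Z. Li and Y. Mo, "Low complexity secure state estimation design for linear system with non-derogatory dynamics," arXiv preprint, 2021.

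[2] H. Fawzi, P. Tabuada and S. Diggavi, "Secure estimation and control for cyber-physical systems under adversarial attacks," *IEEE Trans. Autom. Control*, 2014.

[3] Y. Shoukry and P. Tabuada, "Event-triggered state observers for sparse sensor noise/attacks," *IEEE Trans. Autom. Control*, 2016.

[4] Y. Nakahira and Y. Mo, "Attack-resilient $\mathcal H_2$, $\mathcal H_\infty$, and $\ell_1$ state estimator," arXiv:1803.07053.

[5] S. Mishra, Y. Shoukry, N. Karamchandani, S. Diggavi and P. Tabuada, "Secure state estimation against sensor attacks in the presence of noise," arXiv:1510.02462.

[6] Y. Mao, A. Mitra, S. Sundaram and P. Tabuada, "On the computational complexity of the secure state-reconstruction problem," arXiv:2101.01827.

[7] X. Liu, Y. Mo and E. Garone, "Local decomposition of Kalman filters and its application for secure state estimation," *IEEE Trans. Autom. Control*, 2021.

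[8] S. Tatikonda and S. Mitter, "Control under communication constraints," *IEEE Trans. Autom. Control*, 2004.

[9] G. N. Nair and R. J. Evans, "Stabilizability of stochastic linear systems with finite feedback data rates," *SIAM J. Control Optim.*, 2004.

[10] V. Kostina, Y. Peres, G. Ranade and M. Sellke, "Exact minimum number of bits to stabilize a linear system," arXiv:1807.07686.

[11] A. S. Matveev and A. V. Savkin, "Multirate stabilization of linear multiple sensor systems via limited capacity communication channels," *SIAM J. Control Optim.*, 2005.

[12] A. P. Johnston and S. Yüksel, "Stochastic stabilization of partially observed and multi-sensor systems driven by Gaussian noise under fixed-rate information constraints," arXiv:1209.4365.

[13] A. Sahai and S. Mitter, "The necessity and sufficiency of anytime capacity for stabilization of a linear system over a noisy communication link, Part I," *IEEE Trans. Inf. Theory*, 2006.

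[14] O. Kosut and L. Tong, "Distributed source coding in the presence of Byzantine sensors," arXiv:0710.4905.

[15] L. J. Schulman, "Coding for interactive communication," *IEEE Trans. Inf. Theory*, 1996.

[16] S. C. Draper, C. Chang and A. Sahai, "Lossless coding for distributed streaming sources," *IEEE Trans. Inf. Theory*, 2014.

[17] J. R. Roche, R. W. Yeung and K. P. Hau, "Symmetrical multilevel diversity coding," *IEEE Trans. Inf. Theory*, 1997.

[18] T. S. Han, *Information-Spectrum Methods in Information Theory*, Springer, 2003.
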